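# The friction threshold for pursuit and control in a "guidance by repulsion" model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one driver and one evader with equal friction coefficients, Ko and Zuazua proved that pursuit becomes rectilinear and that a single circumvention maneuver reaches any target. We determine how far the equality of the frictions $\nu_d,\nu_e$ can be relaxed, for the forces used in their simulations and unit pursuit control. The answer depends on the sign of $\Omega=1-\nu_d/\nu_e-\nu_d^2$. Every pursuit becomes rectilinear if and only if $\Omega<0$. One maneuver of any sufficiently small amplitude always suffices if and only if $\Omega\le0$. For $\Omega>0$ the pair has stable circular motions with no circumvention at all, and if also $\nu_e\ge2$ these attract almost every solution. From any state in their basin, reaching a large distance $D$ with a small amplitude $\varepsilon$ takes a number of maneuvers of exact order $D/\varepsilon$. For $\nu_e\ge\nu_d$, we also find the sharp amplitude below which time-dependent circumvention keeps the driver-evader distance bounded from above and below.

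## 1. Introduction

In a herding problem, the agents to be moved cannot be commanded. They only run away from other agents, as sheep do from a dog. The *guidance-by-repulsion* model [3] gives the driver two actions: it pursues the evader, and it can circumvent the evader to change the direction of escape.

Ko and Zuazua [8] analyzed this mechanism for one driver and one evader. They showed that pursuit leads to a straight line and circumvention to a circle. Any target can then be reached by turning once and waiting. Their proofs need the two agents to have the same friction, so that the relative position obeys a closed equation. They regard this hypothesis as technical, and raise the problem of a necessary and sufficient stability condition without it [8, Section 6.1]. They also leave open the uniform boundedness of the relative distance under time-dependent controls [8, Section 6.2].

We show that the hypothesis can be relaxed up to an explicit curve in the plane of the two frictions, and no further. Beyond this curve, the pair can go around a circle forever with the circumvention control switched off. A weak control can then make the evader travel only by switching again and again.

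Sections 1.1 and 1.2 describe the model and earlier work. The results are stated in Section 2 and proved in Section 3. Section 4 lists what remains open.

### 1.1. Problem formulation and pulse controls

We identify $\mathbb R^2$ with $\mathbb C$, so that $u^\perp=iu$, and write $a\cdot b=\operatorname{Re}(\bar ab)$ and $a\wedge b=\operatorname{Im}(\bar ab)$. Let $u_d,u_e$ be the positions of the driver and the evader, and let $u=u_d-u_e=re^{i\theta}$. We take the interaction functions $f_d=1$ and $f_e=r^{-2}$ of [8], with pursuit control equal to $1$:

$$
\ddot u_d+\nu_d\dot u_d=-u+\kappa(t)u^\perp,\qquad
\ddot u_e+\nu_e\dot u_e=-\frac{u}{r^2},\qquad u(0)\ne0. \tag{1.1}
$$

Here $\nu_d,\nu_e>0$, and $\kappa$ is the circumvention control. The *pursuit mode* is $\kappa\equiv0$. Set

$$
\delta=\nu_e-\nu_d,\qquad \sigma=\nu_e+\nu_d,\qquad \Omega=1-\frac{\nu_d}{\nu_e}-\nu_d^2 .
$$

The *state* is $X=(u,v,w)$, where $v=\dot u$ and $w=\dot u_d$. It satisfies

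$$
\dot u=v,\qquad \dot v=(r^{-2}-1)u-\nu_ev+\delta w+\kappa u^\perp,\qquad \dot w=-u-\nu_dw+\kappa u^\perp. \tag{1.2}
$$

A control with *$n$ pulses of amplitude $\varepsilon$* equals $\varepsilon$ on $n$ disjoint compact intervals and vanishes elsewhere. The off-bang-off controls of [3, 8] have one pulse. For given initial data and a target $u_f$, let $N(\varepsilon,u_f)$ be the least number of pulses with which $u_e(t_f)=u_f$ for some $t_f$. By reflection, it suffices to consider $\varepsilon>0$.

### 1.2. Related works on pursuit and spontaneous rotation

- The closest work is [8], whose numbering we quote from the arXiv version. It treats a general class of forces with $\nu_d=\nu_e$. Its Theorems 2.1–2.3 give uniform bounds for constant controls, the asymptotic motion, and off-bang-off controllability. The sequel [9] develops numerical control methods for large herds.

- In [13], a herder follows a designed circle or spiral, and the evaders approach a limit cycle. The rotation there is imposed by the control.

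- Transitions from straight to circular motion are known in active matter [11], and nonreciprocal interactions are known to produce chiral states [4]. For a pair consisting of a source particle and an inert particle, such a transition is studied in [6] by experiment, simulation and linear stability analysis; see also [5].

- Our tools have classical origins. The functions $V$ and $H$ below are of Lur'e–Popov type [7], and extend the modified energies of [8]. Equation (3.11) is a second compound system [10], and its use follows the theory of cones of rank two [12]. Moving a rotation center by well-timed pulses is the idea of resonant drift for spiral waves [1].

Thus circling as such is a familiar phenomenon. To our knowledge, the new points are the exact threshold for this model, the global description of the dynamics (with $\nu_e\ge2$ above the threshold), and the matching bounds on the number of maneuvers.

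## 2. One driver and one evader with different frictions

### 2.1. Global bounds

**Theorem 2.1.** *For bounded measurable $\kappa$, every solution of (1.1) is global. Suppose in addition that $\nu_e\ge\nu_d$.*

1. *If $\|\kappa\|_{L^\infty}<\nu_d$, then $r$, $1/r$, $v$ and $w$ are bounded on $[0,\infty)$.*
2. *If $\kappa\equiv\nu_d$, there is a solution with $r(t)\to\infty$.*

For equal frictions, this answers the question of [8, Section 6.2] in the case of (1.1), where the pursuit control is constant.

### 2.2. Asymptotic motion in the pursuit mode

#### 2.2.1. Case 1: Straight pursuit

For all frictions, the pursuit mode has the solutions

$$
u\equiv r_pe^{i\phi},\qquad \dot u_d=\dot u_e=-u/\nu_d,\qquad r_p=\sqrt{\nu_d/\nu_e}. \tag{2.1}
$$

#### 2.2.2. Case 2: Circular pursuit

Put $f_c=\nu_d/\nu_e+\nu_d\sigma$ and $r_c=f_c^{-1/2}$. Then

$$
1+\nu_d\nu_e-f_c=\Omega,\qquad \nu_e-\nu_df_c=\sigma\Omega,\qquad \delta f_c=\nu_d(\nu_e^2+\Omega). \tag{2.2}
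$$

If $\Omega>0$, let $\omega=\sqrt\Omega$. The pursuit mode then also has the solutions

$$
u=r_ce^{i(\omega t+\phi)},\qquad u_e=c+\beta_ce^{i(\omega t+\phi)},\qquad \beta_c=\frac1{r_c\,\omega(\omega-i\nu_e)}, \tag{2.3}
$$

and their mirror images, with arbitrary center $c$ and phase $\phi$. For example, if $\nu_e=2$ and $\nu_d=1/2$, then

$$
u=\sqrt{2/3}\;e^{it/\sqrt2},\qquad u_e=\frac{1+2\sqrt2\,i}{3}\,u,\qquad u_d=\frac{4+2\sqrt2\,i}{3}\,u
$$

solves (1.1) with $\kappa\equiv0$.

#### 2.2.3. Selection of the asymptotic motion

We say that a solution *converges* to another one if the differences of their positions and velocities tend to zero.

**Theorem 2.2.** *Let $\kappa\equiv0$.*

1. *If $\Omega<0$, every solution converges exponentially to a straight pursuit.*
2. *If $\Omega=0$, the initial states that lead to a straight pursuit form a Lebesgue null set. Every other solution follows a spiral:*
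$$
|\theta(t)|\sim\sqrt{\frac{2\nu_d\sigma t}{\nu_e}},\qquad |u_e(t)|\sim\frac1{\nu_d}\sqrt{\frac{2t}{\sigma}} .
$$
3. *If $\Omega>0$, the initial states that lead to a straight pursuit again form a null set. The set $\mathcal A$ of initial states that lead to a circular pursuit is open and nonempty, and the convergence there is exponential.*
4. *If $\Omega>0$ and $\nu_e\ge2$, every solution converges to a straight or a circular pursuit. Hence $\mathcal A$ has full measure.*

**Remark 2.1.** The simulations in [8] mostly use $\nu_e=2$. With this value, the evader stays in a bounded region for almost every initial state as soon as $\nu_d<(\sqrt{17}-1)/4\approx0.78$.

A general constant pursuit control $\kappa^p>0$ is reduced to $1$ by scaling time and space, and the threshold becomes $\kappa^p(\nu_e-\nu_d)=\nu_d^2\nu_e$. So any mismatch $\nu_e>\nu_d$ destabilizes straight pursuit if the driver pursues strongly enough.

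### 2.3. The cost of controlling the evader's position

For piecewise constant $\kappa$, let $\operatorname{Var}(\kappa;t)$ be the sum of the sizes of its jumps in $(0,t)$.

**Theorem 2.3.**

1. *Let $\Omega\le0$. There is $\varepsilon_0>0$, depending only on the frictions, such that $N(\varepsilon,u_f)\le1$ for all initial data, all targets and all $0<\varepsilon\le\varepsilon_0$.*

2. *Let $\Omega>0$ and $X(0)\in\mathcal A$. There are $\varepsilon_0,C,D_0>0$, depending on the frictions and on $X(0)$, such that every piecewise constant control with $|\kappa|\le\varepsilon_0$ satisfies*
$$
|u_e(t)-u_e(0)|\le C\big(1+\operatorname{Var}(\kappa;t)\big)\quad\text{for all }t\ge0. \tag{2.4}
$$
*Moreover, if $0<\varepsilon\le\varepsilon_0$ and $D=|u_f-u_e(0)|\ge D_0$, then*
$$
\frac{D}{C\varepsilon}\le N(\varepsilon,u_f)\le\frac{CD}{\varepsilon}. \tag{2.5}
$$

3. *Let $\Omega>0$ and $\nu_e\ge2$. Suppose that both agents start at rest, and let $L$ be the line through their initial positions. There are $\varepsilon_0,C>0$, depending on the frictions and on $r(0)$, such that every piecewise constant control with $0\le\kappa\le\varepsilon_0$ satisfies*
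$$
\operatorname{dist}(u_e(t),L)\le C\big(1+\operatorname{Var}(\kappa;t)\big)\quad\text{for all }t\ge0 .
$$

**Remark 2.2.** With any fixed number of weak pulses and unlimited time, the reachable set is bounded in case 2 and lies in a strip in case 3. States at rest need a separate statement because they do not belong to $\mathcal A$: without control, they stay on $L$.

## 3. Proofs of the results

The letters $C$ and $\mu$ denote positive constants that may change from line to line.

To remove the rotational symmetry, write $e^{-i\theta}v=v_1+iv_2$ and $e^{-i\theta}w=w_1+iw_2$. The *reduced state* $Y=(r,v_1,w_1,v_2,w_2)$ solves $\dot Y=F(Y,\kappa)$, namely

$$
\begin{aligned}
&\dot r=v_1,\qquad \dot v_1=\frac1r-r-\nu_ev_1+\delta w_1+\frac{v_2^2}{r},\qquad \dot w_1=-r-\nu_dw_1+\frac{v_2w_2}{r},\\
&\dot v_2=-\nu_ev_2+\delta w_2-\frac{v_1v_2}{r}+\kappa r,\qquad \dot w_2=-\nu_dw_2-\frac{w_1v_2}{r}+\kappa r .
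\end{aligned} \tag{3.1}
$$

The motion is recovered from

$$
\dot\theta=\varpi(Y):=v_2/r,\qquad \dot u_e=e^{i\theta}b(Y),\qquad b(Y):=w_1-v_1+i(w_2-v_2). \tag{3.2}
$$

Straight pursuit is the equilibrium $Y_p=(r_p,0,-r_p/\nu_d,0,0)$. The circular pursuits are equilibria $Y_\pm$ with $\varpi(Y_\pm)=\pm\omega$. If $Y$ converges exponentially to an equilibrium, integrating (3.2) shows that the solution converges exponentially to a corresponding straight or circular motion.

### 3.1. Global bounds

*Proof of Theorem 2.1.* The energy $E=\frac12|X|^2-\log r$ satisfies $E\ge\frac14|X|^2$ and $\dot E\le C|X|^2$. This excludes blow-up and collision in finite time.

Now let $\delta\ge0$, and define

$$
a_3=\frac{\delta(\nu_e+\sigma)}{2+\nu_d\sigma},\qquad a_2=\nu_da_3-\delta,\qquad a_1=\frac{\nu_e-a_2}{2}.
$$

Then $a_3=\delta a_1-\nu_da_2$ and $a_1+a_2=\nu_e-a_1=\nu_d(1+a_3)/2$. Also $a_1>0$, since $a_2\le\delta\nu_e/\sigma<\nu_e$. Set

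$$
V_0(X)=\frac{|v|^2}2+a_1u\cdot v+\frac{1+a_1\nu_e}{2}|u|^2+a_2u\cdot w+\frac{a_3}2|w|^2,\qquad V=V_0-\log r .
$$

Differentiating along (1.2), the terms in $u\cdot v$ and $u\cdot w$ cancel, and we obtain

$$
\dot V=a_1-\frac{\nu_d}{2}\Big(r^2+|v|^2+a_3(r^2+|w|^2)+a_3|v-w|^2\Big)+\kappa u^\perp\cdot(v+a_3w). \tag{3.3}
$$

The form $V_0$ is comparable to $\|X\|_*^2:=r^2+|v|^2+a_3|w|^2$. For $\delta=0$ this is immediate. For $\delta>0$, delete the terms $r^{-2}u$ and $\kappa u^\perp$ from (1.2). The remaining linear system is stable, with characteristic polynomial $(s+\nu_e)(s^2+\nu_ds+1)$. Along it, $\dot V_0$ is the negative definite middle term of (3.3). Hence $V_0$ is positive definite.

*Part 1.* By (3.3) and Young's inequality, $\dot V\le a_1-\mu\|X\|_*^2$. By (3.1), $\dot v_1\ge1/r-C\|X\|_*$. Therefore

$$
\frac d{dt}(V-v_1)\le C-\mu\|X\|_*^2-\frac1r\le C-\mu(V-v_1),
$$

where the last step uses $-\log r\le1/r$. So $V-v_1$ is bounded above, which bounds $r$, $1/r$ and $v$. The last equation of (1.2) then bounds $w$.

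*Part 2.* Let $\kappa\equiv\nu_d$, $v_e=w-v$ and $\zeta=v-iu$. Then

$$
\dot v_e=-\nu_ev_e-\frac u{r^2},\qquad \dot\zeta=-(\nu_d+i)\zeta+\delta v_e+\frac u{r^2},
$$

and (3.3) becomes $\dot V=a_1-\frac{\nu_d}2\big(|\zeta|^2+a_3|\zeta+v_e|^2+a_3|v_e|^2\big)$.

Start with $v_e=\zeta=0$. As long as $r\ge R$, we have $|v_e|+|\zeta|\le C/R$, and so $\dot V\ge a_1/2$ if $R$ is large. Choose $r(0)>R$ so large that $V(X(0))$ exceeds the maximum of $V$ on $\{r=R,\ |v_e|+|\zeta|\le C/R\}$. Then $r$ never returns to $R$. Hence $V\to\infty$, and $r\to\infty$. ∎

### 3.2. Asymptotic behavior up to the threshold

In Sections 3.2 and 3.3 we take $\kappa\equiv0$. Then $\dot w=-u-\nu_dw$ and $\ddot w=-v-\nu_d\dot w$ are linear functions of $X$.

The linearization of (3.1) at $Y_p$ splits into the blocks $(r,v_1,w_1)$ and $(v_2,w_2)$. Their characteristic polynomials are

$$
s^3+\sigma s^2+\Big(\nu_d\nu_e+\frac{\sigma}{\nu_d}\Big)s+2\nu_e
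\qquad\text{and}\qquad
s^2+\sigma s-\frac{\nu_e}{\nu_d}\Omega . \tag{3.4}
$$

The cubic is Hurwitz because $\sigma^2/\nu_d\ge4\nu_e$. So four eigenvalues always have negative real part, and the real part of the fifth has the sign of $\Omega$. The next lemma shows that this linear threshold is also the global one.

**Lemma 3.1.** *The function*

$$
H=\frac{|v|^2}{2}+\frac{\nu_e}{2\nu_d}r^2-\log r+\frac{\nu_e(\nu_d^2-\Omega)}{2\nu_d}|\dot w|^2
$$

*satisfies*

$$
\dot H=\nu_e\big(\Omega|\dot w|^2-|\ddot w|^2\big). \tag{3.5}
$$

*If $\Omega\le0$, then $Y(t)\to Y_p$ for every solution.*

*Proof.* Substituting $w=-(u+\dot w)/\nu_d$ in (1.2) gives

$$
\dot v=\Big(r^{-2}-\frac{\nu_e}{\nu_d}\Big)u-\nu_ev-\frac\delta{\nu_d}\dot w .
$$

Since $\nu_e\Omega=\delta-\nu_e\nu_d^2$, it follows that

$$
\dot H=-\nu_e|v|^2-\frac{\delta}{\nu_d}v\cdot\dot w+\Big(2\nu_e\nu_d-\frac\delta{\nu_d}\Big)\dot w\cdot\ddot w .
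$$

Inserting $v=-\ddot w-\nu_d\dot w$ yields (3.5).

For $\Omega\le0$, the function $H$ is nonincreasing and its sublevel sets are compact in $\{u\ne0\}$. By LaSalle's principle, $\ddot w=0$ on the limit set. As $w$ is bounded, also $\dot w=0$ there. Thus $v=0$, and the equation for $\dot v$ gives $r=r_p$. ∎

Lemma 3.1 and (3.4) prove part 1 of Theorem 2.2.

*Proof of Theorem 2.2, part 2.* We use center manifold theory [2]. A local center manifold exists with any prescribed finite smoothness, also when parameters are added as variables, and it contains all nearby equilibria. When the remaining spectrum is stable, every solution that stays nearby is exponentially asymptotic to a solution on the manifold.

Fix $\nu_d$ and use $\Omega$ as a parameter in place of $\nu_e$. At $\Omega=0$ we have $\delta>0$, and the kernel of the linearization is the line $\nu_ev_2=\delta w_2$ in the second block. So $x=\varpi(Y)$ is a coordinate on the center manifold, where the flow has the form $\dot x=x\,\Phi(x,\Omega)$. By (3.4),

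$$
\Phi(0,\Omega)=\alpha\Omega+O(\Omega^2),\qquad \alpha=\frac{\nu_e}{\nu_d\sigma}.
$$

By (2.2), $Y_\pm\to Y_p$ as $\Omega\downarrow0$, so $\Phi(\pm\sqrt\Omega,\Omega)=0$. Taylor expansion then shows that, at $\Omega=0$,

$$
\dot x=-\alpha x^3+O(x^4). \tag{3.6}
$$

By Lemma 3.1, every solution is exponentially asymptotic to a solution of (3.6). If the latter is zero, the solution converges to a straight pursuit and lies on the four-dimensional strong stable manifold of $Y_p$, which is a null set.

Otherwise $x$ has a fixed sign and $|x|\sim(2\alpha t)^{-1/2}$, so $|\theta|\sim\sqrt{2t/\alpha}$. On the center manifold, (3.2) and (3.6) give

$$
\frac d{dt}\Big[\Big(\frac{b(Y)}{ix}+\alpha\, b(Y_p)\Big)e^{i\theta}\Big]=\dot u_e+O(x^2).
$$

Hence $|u_e|=|b(Y)|/|x|+O(\log t)$, where $|b(Y)|\to(\nu_d\nu_e)^{-1/2}$. This is the stated rate. An exponentially small error in $Y$ changes the path only by a rigid motion and an exponentially small term. ∎

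### 3.3. Asymptotic behavior beyond the threshold

Let $\Omega>0$. Then $\delta>0$, so Theorem 2.1 confines each orbit to a compact subset of $\{u\ne0\}$. Put

$$
y=\ddot w+\Omega w,\qquad g=r^{-2}-f_c .
$$

Eliminating $v$ from (1.2) and using (2.2), we find

$$
\dot y+\sigma y=-gu,\qquad u=-(\dot w+\nu_dw). \tag{3.7}
$$

The circular pursuits are the solutions with $y=0$ and $g=0$.

**Lemma 3.2.** *The equilibria $Y_\pm$ are exponentially stable.*

*Proof.* By reflection it suffices to treat $Y_+$. In (3.7), perturb the circular solution $w$ by $-e^{i\omega t}\zeta$. The linearized equation is

$$
A_3(\partial_t)\zeta+2f_c\operatorname{Re}\big(A_1(\partial_t)\zeta\big)=0,
$$

where $A_1(s)=s+\nu_d+i\omega$ and $A_3(s)=s(s+2i\omega)(s+\sigma+i\omega)$. With bars denoting conjugated coefficients, the characteristic polynomial is $A_3\bar A_3+f_c(A_3\bar A_1+\bar A_3A_1)=sP(s)$, where

$$
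P(s)=s(s^2+4\Omega)\big((s+\sigma)^2+\Omega\big)+2f_c\big[s(s+\sigma)(s+\nu_d)+\Omega s+2\nu_e\Omega\big].
$$

The factor $s$ comes from rotations, so $P$ is the characteristic polynomial at $Y_+$.

Let $S=\sigma^2+\Omega$ and write $P(i\tau)=R(\tau^2)+i\tau I(\tau^2)$. Then

$$
\begin{aligned}
R(x)&=2\sigma x(x-4\Omega)+2f_c\big(2\nu_e\Omega-(\nu_e+2\nu_d)x\big),\\
I(x)&=(4\Omega-x)(S-x)+2f_c(\sigma\nu_d+\Omega-x),\\
2\sigma I(x)-R(x)&=2\sigma S(4\Omega-x)+2f_c(2\nu_dS-\nu_ex).
\end{aligned}
$$

The last function is affine and decreasing. Its value at $2\Omega$ exceeds $4\Omega(\sigma S-\delta f_c)$, which is positive by (2.2). So its zero $x_0$ satisfies $x_0>2\Omega$, and the equation for $x_0$ gives

$$
R(x_0)=2f_c\nu_e\big(2\Omega-x_0-x_0^2/S\big)<0 .
$$

Since $R(0)>0$, the roots of $R$ satisfy $0<x_1<x_0<x_2$. Therefore $I(x_1)>0>I(x_2)$, so $I$ has one root in $(x_1,x_2)$ and one beyond $x_2$. The roots interlace and $R(0),I(0)>0$. By the Hermite–Biehler criterion, $P$ is Hurwitz. ∎

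By (3.4), $Y_p$ is now a hyperbolic saddle, so its stable manifold is a null set. Together with Lemma 3.2, this proves part 3 of Theorem 2.2.

For part 4 we construct a Lyapunov function from two pieces. The first is

$$
Q=-y\cdot u+\frac{\nu_e}2\big(|\dot w|^2+\Omega|w|^2\big)+\Big(1+\frac{\sigma\nu_d}\Omega\Big)\Big(\frac H{\nu_e}-\Omega\,w\cdot\dot w\Big).
$$

By (3.7) and (3.5),

$$
\begin{aligned}
\frac d{dt}(-y\cdot u)&=gr^2+y\cdot(\ddot w-\nu_e\dot w-\sigma\nu_dw),\\
\frac d{dt}\frac{|\dot w|^2+\Omega|w|^2}2&=y\cdot\dot w,\qquad
\frac d{dt}\Big(\frac H{\nu_e}-\Omega\,w\cdot\dot w\Big)=-y\cdot\ddot w .
\end{aligned} \tag{3.8}
$$

Combining these identities gives

$$
\dot Q=1-f_cr^2-\frac{\sigma\nu_d}{\Omega}|y|^2 . \tag{3.9}
$$

The second piece measures how the pair turns. Define

$$
h=\nu_d+\frac{\nu_e}2,\qquad \eta=\frac{\nu_e^2}4-1,\qquad \chi=\frac\delta{\nu_e},\qquad\text{so that}\quad h^2=f_c+\chi+\eta . \tag{3.10}
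$$

The assumption $\nu_e\ge2$ means that $\eta\ge0$. Let $z=(\ell,m,k)$, where

$$
\ell=u\wedge v,\qquad m=u\wedge w,\qquad k=v\wedge w+\frac{\nu_e}2m .
$$

From (1.2),

$$
\dot\ell=-\nu_e\ell+\delta m,\qquad \dot m=-hm+k,\qquad \dot k=-hk+(r^{-2}+\eta)m+\ell . \tag{3.11}
$$

**Lemma 3.3.** *Let $\nu_e\ge2$. If $z(0)\ge0$ componentwise and $z(0)\ne0$, then $Y(t)\to Y_+$.*

*Proof.* The off-diagonal coefficients in (3.11) are nonnegative, and the system is irreducible. Hence $\ell,m,k>0$ for $t>0$. Introduce the positive quantities

$$
q=\frac{hm}{k},\qquad \xi=\frac{\ell}{\chi m},\qquad \rho=f_cr^2 .
$$

By (3.11),

$$
\frac{\dot\ell}{\ell}=\nu_e\Big(\frac1\xi-1\Big),\qquad
\frac{\dot m}{m}=h\Big(\frac1q-1\Big),\qquad
h\dot q=h^2-q^2\Big(\frac{f_c}{\rho}+\eta+\chi\xi\Big).
$$

Our Lyapunov function is

$$
W=f_cQ+hq-2h\log m-\frac{\chi}{\nu_e}\log\ell .
$$

Using (3.9), we get

$$
\dot W=-\frac{f_c\sigma\nu_d}{\Omega}|y|^2+f_c\Big(1-\rho-\frac{q^2}\rho\Big)+\chi\Big(1-\frac1\xi-q^2\xi\Big)-\eta q^2+h^2\Big(3-\frac2q\Big).
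$$

Complete the square in each of the terms with coefficients $f_c$, $\chi$ and $\eta$. By (3.10), the remainders add up to $h^2(1-2q)$. Thus

$$
\dot W=-\frac{f_c\sigma\nu_d}{\Omega}|y|^2-f_c\frac{(\rho-q)^2}{\rho}-\chi\frac{(q\xi-1)^2}{\xi}-\Big(\eta+\frac{2h^2}{q}\Big)(q-1)^2\le0 .
$$

Along the orbit, $Q$ and $z$ are bounded. So for $t\ge1$ the upper bound on $W$ keeps $\ell$ and $m$ away from zero and keeps $q$ bounded. Then $k$ also stays away from zero, and LaSalle's principle applies.

On the limit set we have $y=0$ and $\rho=q=1$. There $\ddot u=-\Omega u$, $|u|=r_c$ and $\ell>0$, which characterizes $Y_+$. ∎

*Proof of Theorem 2.2, part 4.* Since $\Omega>0$ forces $\nu_d<1$, we have $\nu_e>h$. By (3.11), the function $B=mk-\ell^2/(2\delta)$ satisfies

$$
\dot B+2hB=k^2+(r^{-2}+\eta)m^2+\frac{\nu_e-h}{\delta}\ell^2\ge\mu|z|^2 . \tag{3.12}
$$

Suppose first that $B>0$ at some time. Then $mk>0$ from that time on, and by reflection we may assume $m,k>0$. Since $e^{ht}m$ increases,

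$$
\frac d{dt}(e^{\nu_et}\ell)=\delta e^{\nu_et}m\ge\mu e^{(\nu_e-h)t}.
$$

So $\ell$ becomes positive, and Lemma 3.3 gives convergence to a circular pursuit.

Suppose now that $B\le0$ for all time. Then (3.12) gives $\int_0^\infty e^{2ht}|z|^2dt<\infty$. As $\dot z$ is bounded, $z\to0$. Each point of the limit set therefore lies on a complete orbit, contained in a compact subset of $\{u\ne0\}$, on which $u,v,w$ are parallel and $\theta$ is constant. After a rotation, all three are real and $u=r$.

Let $X_p=(r_p,0,-r_p/\nu_d)$. On this orbit, $X-X_p$ solves the linear system of Section 3.1 with the extra term $1/r-1/r_p$ in the equation for $\dot v$. Hence the nonnegative function

$$
G=V_0(X-X_p)+\frac r{r_p}-1-\log\frac r{r_p}
$$

satisfies

$$
\dot G\le-\mu|X-X_p|^2+a_1(r-r_p)\Big(\frac1r-\frac1{r_p}\Big)\le-\mu'G
$$

for some $\mu'>0$. Since $G$ is bounded for negative times, $G\equiv0$. Thus $Y\to Y_p$, and the convergence is exponential because $Y_p$ is hyperbolic. ∎

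### 3.4. Controllability and the number of pulses

Let $Y_0$ be an equilibrium of the pursuit mode with Hurwitz linearization. For a suitable inner product, there are a closed ball $\mathcal B$ around $Y_0$ and $\varepsilon_0>0$ such that, for $|\kappa|\le\varepsilon_0$, the field $F$ points inward on $\partial\mathcal B$ and

$$
\langle\partial_YF(Y,\kappa)Z,Z\rangle\le-\mu\|Z\|^2\qquad(Y\in\mathcal B,\ Z\in\mathbb R^5). \tag{3.13}
$$

So $\mathcal B$ is forward invariant for all such controls, and the flow contracts it.

Where $\varpi\ne0$, define the *instantaneous center*

$$
c=u_e-e^{i\theta}\beta(Y),\qquad \beta(Y)=\frac{b(Y)}{i\varpi(Y)}.
$$

By (3.2), it moves only when the reduced state does:

$$
\dot c=-e^{i\theta}\beta'(Y)\dot Y . \tag{3.14}
$$

We will hit targets exactly by means of the following lemma.

**Lemma 3.4.** *Let $\Gamma(t,s)$, $c(s)$ and $\gamma(s)$ be continuous complex functions of $t\ge T$ and of $s$ in a compact interval. Suppose that, for some real $\omega_0\ne0$,*

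$$
\Gamma(t,s)-c(s)-\gamma(s)e^{i\omega_0t}\to0\quad\text{as }t\to\infty,\text{ uniformly in }s.
$$

*If $c(s)\ne u_f$ for all $s$, and $|\gamma(s)|-|u_f-c(s)|$ takes both signs, then $\Gamma$ takes the value $u_f$.*

*Proof.* Let $\psi=\gamma/(u_f-c)$. Pass to a subinterval $[s_0,s_1]$ on which $\psi\ne0$, with $\log|\psi|$ of opposite signs at the ends. For large $t$, the function $(\Gamma-c)/(u_f-c)$ has a continuous logarithm of the form $\log\psi(s)+i\omega_0t+o(1)$.

Its real part has opposite signs at $s=s_0$ and $s=s_1$. For suitable large $T_1<T_2$ and an integer $n$, its imaginary part minus $2\pi n$ has opposite signs at $t=T_1$ and $t=T_2$. By the Poincaré–Miranda theorem, the logarithm equals $2\pi in$ somewhere in this rectangle. ∎

*Proof of Theorem 2.3, part 1.* We first claim that, for small $\varepsilon>0$, the constant control $\kappa\equiv\varepsilon$ has an exponentially stable equilibrium $Y_\varepsilon$ whose basin contains $Y_p$. For $\Omega<0$ this follows from (3.13).

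For $\Omega=0$, use the center manifold with parameter $\kappa$. Equation (3.6) becomes

$$
\dot x=\alpha_1\kappa-\alpha x^3+O(x^4+|x\kappa|+\kappa^2).
$$

Here $\alpha_1>0$, because the left and right null vectors of the $(v_2,w_2)$ block have positive entries and the forcing is $\kappa r_p(1,1)$. Solutions with small $x(0)$ and $\kappa$ stay small, and so converge to a zero of the right-hand side. For $\kappa=\varepsilon$, every such zero has size of order $\varepsilon^{1/3}$, and the derivative there is $-3\alpha x^2+O(\varepsilon)<0$. The other four eigenvalues remain stable, which proves the claim.

We have $\omega_\varepsilon:=\varpi(Y_\varepsilon)\ne0$. Otherwise $v_2=0$, and the last two equations of (3.1) would give $\varepsilon r=-\delta w_2=\nu_dw_2$, forcing $\varepsilon=0$.

Switch the control on at a large time $t_1$, when $Y(t_1)$ is close to $Y_p$. By (3.2),

$$
\theta=\omega_\varepsilon t+\phi+O(e^{-\mu(t-t_1)}),\qquad
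u_e=c_0+\beta(Y_\varepsilon)e^{i(\omega_\varepsilon t+\phi)}+O(e^{-\mu(t-t_1)}),
$$

with error bounds independent of $t_1$. Theorem 2.2 gives $|u_e(t_1)|\to\infty$. So we can fix $t_1$ with $|u_f-c_0|>|\beta(Y_\varepsilon)|$.

Let $\gamma(s)$ be the evader's path in the pursuit mode, starting from $Y=Y_\varepsilon$, $\theta=\phi$ and $\gamma(0)=\beta(Y_\varepsilon)e^{i\phi}$. Again by Theorem 2.2, $|\gamma(s_1)|>|u_f-c_0|$ for some $s_1$. If the control is switched off at $t_2$, symmetry and continuous dependence give

$$
u_e(t_2+s)=c_0+\gamma(s)e^{i\omega_\varepsilon t_2}+o(1)\qquad(t_2\to\infty),
$$

uniformly for $s\in[0,s_1]$. Lemma 3.4 provides $t_2$ and $t_f=t_2+s$. ∎

*Proof of Theorem 2.3, part 2.* By reflection we assume that the uncontrolled solution tends to $Y_+$, and we allow $\varepsilon$ of either sign. Take a ball $\mathcal B$ around $Y_+$ as in (3.13), on which $\varpi\ge\omega/2$.

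*Step 1: the lower bound.* The uncontrolled solution lies in the interior of $\mathcal B$ at some time $T_0$. After reducing $\varepsilon_0$, the same holds for every control with $|\kappa|\le\varepsilon_0$, and the displacement up to $T_0$ is bounded.

After $T_0$, we have $\ddot Y=\partial_YF\,\dot Y$ between the jumps of $\kappa$. By (3.13), $\|\dot Y\|$ decays there at rate at least $\mu$. At a jump $\Delta\kappa$, it increases by at most $C|\Delta\kappa|$. Hence

$$
\int_{T_0}^t\|\dot Y\|\,ds\le C\big(1+\operatorname{Var}(\kappa;t)\big).
$$

Since $u_e-c$ is bounded, (3.14) proves (2.4). The constants are uniform for initial states in a compact subset of the basin. A control with $n$ pulses has variation at most $2n|\varepsilon|$, which gives the lower bound in (2.5).

*Step 2: the effect of one pulse.* Start from (2.3) with $c=0$ and $\phi=0$, and apply $\kappa=\varepsilon\mathbf 1_{[0,\pi/\omega]}$. Let $J(\varepsilon)=\lim_{t\to\infty}c(t)$. By (3.13), the quantities $\dot Y$, $\partial_\varepsilon Y$ and $\partial_\varepsilon\dot Y$ decay exponentially, uniformly in $\varepsilon$. So $\partial_\varepsilon\theta$ converges exponentially, and (3.14) shows that $J$ is $C^1$, with $J(0)=0$. We claim that $J'(0)\ne0$.

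Let $U_d,U_e,U$ be the derivatives of $u_d,u_e,u$ with respect to $\varepsilon$ at $\varepsilon=0$. They have zero initial data and satisfy

$$
\ddot U_d+\nu_d\dot U_d=-U+ir_ce^{i\omega t}\mathbf 1_{[0,\pi/\omega]},\qquad
\ddot U_e+\nu_e\dot U_e=f_ce^{2i\omega t}\,\overline U .
$$

Suppose that $J'(0)=0$. Then each of $U_d,U_e,U$ is a constant multiple of $e^{i\omega t}$ plus $O(e^{-\mu t})$. Their Laplace transforms therefore extend holomorphically to $\{\operatorname{Re}s>-\mu\}\setminus\{i\omega\}$, where

$$
s(s+\nu_d)\widehat U_d(s)=-\widehat U(s)+\Pi(s),\qquad
s(s+\nu_e)\widehat U_e(s)=f_c\,\overline{\widehat U(\bar s+2i\omega)} .
$$

Here $\Pi(s)=ir_c\int_0^{\pi/\omega}e^{(i\omega-s)t}dt$, so $\Pi(0)=-2r_c/\omega$ and $\Pi(2i\omega)=2r_c/\omega$.

At $s=0$, these equations give $\widehat U(0)=-2r_c/\omega$ and $\widehat U(2i\omega)=0$. At $s=2i\omega$, they then give

$$
0=\widehat U_d(2i\omega)-\widehat U_e(2i\omega)=\frac{r_c}{i\omega^2}\Big(\frac1{\nu_d+2i\omega}+\frac{f_c}{\nu_e+2i\omega}\Big).
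$$

The bracket has positive real part, a contradiction. After reducing $\varepsilon_0$, we thus have

$$
|\varepsilon|/C\le|J(\varepsilon)|<|\beta_c|/2 .
$$

*Step 3: the upper bound.* Suppose that the pulses used so far lead to the motion (2.3) with center $c_0$ and phase $\phi$. Add a pulse on $[\tau,\tau+\pi/\omega]$, with $\tau$ large. By (3.13), the new solution converges to a circular pursuit, locally uniformly in $\tau$. Its center $c_\tau$ and its phase are continuous in $\tau$, and

$$
c_\tau=c_0+J(\varepsilon)e^{i(\omega\tau+\phi)}+o(1)\qquad(\tau\to\infty). \tag{3.15}
$$

So one pulse moves the center by any chosen vector of length $|J(\varepsilon)|$, up to an arbitrarily small error. Moving straight toward $u_f$, we need at most $CD/|\varepsilon|$ pulses to reach a center $c_0$ with

$$
\big||u_f-c_0|-|\beta_c|\big|<\tfrac23|J(\varepsilon)| .
$$

Add one last pulse, and let $\tau$ range over a late interval of length $2\pi/\omega$. By (3.15), $|u_f-c_\tau|$ stays positive and takes values on both sides of $|\beta_c|$. Lemma 3.4, applied to $u_e(t)$ with parameter $\tau$, shows that the evader hits $u_f$. ∎

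*Proof of Theorem 2.3, part 3.* Let $Y^0$ be the uncontrolled solution. It stays on $L$, so $Y^0\to Y_p$ by part 4 of Theorem 2.2. The evader starts at rest and is always pushed in the same direction, so $u\cdot\dot u_e\le0$ along $Y^0$.

With a control, the right-hand side of (3.11) gains the term

$$
\kappa\Big(r^2,\ r^2,\ \frac{\nu_e}2r^2-u\cdot\dot u_e\Big). \tag{3.16}
$$

We have $z(0)=0$. Let $T\le\infty$ be the first time at which $|z|$ reaches a small number $z_0$.

The first three equations of (3.1) do not contain $\kappa$. They differ from the equations of motion on a line only by the terms $\ell^2/r^3$ and $\ell m/r^3$. For motion on a line, $Y_p$ is exponentially stable by (3.4). Continuous dependence on a finite interval, followed by invariance of a small ball, shows that $\sup_{[0,T)}|Y-Y^0|\to0$ as $z_0\to0$, uniformly in the control.

At $Y_p$ we have $g=\sigma\Omega/\nu_d>0$. We can therefore fix $z_0$, $T_1$ and $g_0>0$, independently of $\kappa\ge0$, so that (3.16) is nonnegative on $[0,T)$ and $g\ge g_0$ on $[T_1,T)$. In particular, $z\ge0$ on $[0,T)$.

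For small $\lambda>0$, let $\Lambda=(1-\lambda)\ell/\nu_e+(h+\lambda)m+k$. By (3.10) and (3.11),

$$
\dot\Lambda\ge\lambda(\ell+k)+\big(g-\lambda(\chi+h)\big)m .
$$

Thus $\dot\Lambda\ge-C\Lambda$ on $[0,T)$ and $\dot\Lambda\ge\mu\Lambda$ on $[T_1,T)$. If $T=\infty$, this forces $z\equiv0$, and the evader stays on $L$. Otherwise

$$
|z(t)|\le Ce^{-\mu(T-t)}\qquad(0\le t\le T).
$$

By (3.2), the same bound holds for $|\theta(t)-\theta(0)|$, and hence for the component of $\dot u_e$ normal to $L$. So $\operatorname{dist}(u_e,L)\le C$ on $[0,T]$.

Finally, $Y(T)$ lies in a fixed compact set on which $z\ge0$ and $|z|=z_0$. By Lemma 3.3, this set is contained in the basin of $Y_+$. The uniform version of (2.4), applied from time $T$, completes the proof. ∎

## 4. Conclusions and open problems

For the model (1.1), equality of the frictions can be replaced by exactly $\Omega<0$ for convergence to straight pursuit, and by exactly $\Omega\le0$ for off-bang-off controllability at small amplitudes. Beyond the threshold and in the basin of the circular motions, weak controls still reach distant targets, but with a number of pulses proportional to the distance.

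### 4.1. Small friction of the evader

For $\Omega>0$ and $\nu_e<2$, we have shown that the circular pursuits are stable, but not that they attract almost every solution. The coefficient $r^{-2}+\eta$ in (3.11) can then be negative, and we cannot exclude motions that keep changing their sense of rotation.

### 4.2. Strong circumvention

Theorem 2.3 concerns small amplitudes. A stronger control might bring the state onto the stable manifold of the straight pursuit, and so avoid the bound (2.4). We do not know the least amplitude for which this is possible.

### 4.3. Global bounds when the driver has the larger friction

The uniform bounds in Theorem 2.1 assume $\nu_e\ge\nu_d$. For $\nu_e<\nu_d$ the coefficient $a_3$ is negative, and the critical amplitude for time-dependent controls remains to be found.
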